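# A SHORT PROOF OF YAO'S THEOREM ON THE GENERALIZED COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

## Abstract

Yao characterised the solutions of a complementarity problem over a moving convex cone by three variational inequalities, two of them truncated. We prove this characterisation by reading complementarity directly from the truncated inequality, with no local-to-global argument. The same step, together with Kakutani's theorem, gives Yao's existence results under his continuity and boundary conditions, with corrections that we show to be needed. An obstacle problem is treated as an application.

## 1. Introduction

For $f:\mathbf R^n\to\mathbf R^n$, the *nonlinear complementarity problem*, which goes back to Cottle [3], asks for a point $x$ at which $x$ and $f(x)$ are nonnegative and orthogonal. Karamardian [5] showed that the corresponding problem over a convex cone is equivalent to a variational inequality. Saigal [8] admitted point-to-set mappings, and Chan and Pang [1] let the cone move with $x$. Parida and Sen [7] looked for pairs $(x,y)$ with

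$$x\in K,\quad y\in F(x),\quad \theta(x,y)\in K^*,\quad \langle\theta(x,y),x\rangle=0, \tag{1}$$

where $K$ is a closed convex cone and $K^*=\{q:\langle q,z\rangle\ge0\ \ \forall z\in K\}$. Yao [9] combined these extensions by replacing $K$ with a moving cone $X(x)=m(x)+L(x)$:

$$x\in X(x),\quad y\in F(x),\quad \theta(x,y)\in L(x)^*,\quad \langle\theta(x,y),x-m(x)\rangle=0. \tag{2}$$

His main theorem [9, Theorem 3.2], from which he derives his existence results, compares (2) with the inequality

$$\langle\theta(x,y),u-x\rangle\ge0\qquad\forall u\in S. \tag{3}$$

For convex $L(x)$, $x\in X(x)$ and $y\in F(x)$, it says that (2) is equivalent to (3), whether $S$ is all of $X(x)$ or a bounded truncation that is a neighbourhood of $x$ in $X(x)$.

The proof in [9] has two stages. A lemma on segments first extends (3) from the truncation to $X(x)$. The extended inequality is then tested at $m(x)$, $2x-m(x)$ and $m(x)+z$. The segment argument is run a second time to prove existence. Such an extension step also appears in later work on unbounded problems; see [2, Proposition 3.2].

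We dispense with the extension step. The two test points $x+tz$ and $x-t(x-m(x))$ already lie in the truncation when $t>0$ is small, and they yield (2) at once. This proves the full characterisation without citing any result. The same test works at any local minimiser of $\langle\theta(x,y),\cdot\rangle$ on $X(x)$, so the second segment argument also disappears, and the existence theorems of [9] become cases of one statement.

Yao's proof is already elementary, and the gain is a shorter route with familiar ingredients. The test points are a local form of the classical ones for Karamardian's equivalence [5]. Lemma 3.1 below amounts to the standard first-order optimality condition on a convex cone. The fixed point mapping, needed only for existence, is that of [9, Theorem 2.1], which follows the approach of [1] and [8]. Condition (a) of Theorem 3.3 is of the type used by Noor and Oettli [6]; see [2, Corollary 3.4].

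Section 2 fixes the notation. Section 3 contains the characterisation, the existence results and the obstacle problem. It ends with examples showing why some hypotheses printed in [9] must be corrected.

## 2. Preliminaries

A *convex cone* is a nonempty set closed under addition and under multiplication by positive scalars. We write $B_r=\{u:\|u\|\le r\}$, and $\operatorname{int}_A(D)$ for the interior of $D\subset A$ in the topology of $A$.

The following notions and Theorem 2.1 are used only for existence. A point-to-set mapping $T$ is *upper continuous* if its graph is closed. It is *lower continuous* if, whenever $x_k\to x$ and $v\in T(x)$, there are $v_k\in T(x_k)$, for large $k$, with $v_k\to v$. It is *continuous* if it has both properties. It is *uniformly compact* if every point has a neighbourhood with bounded image.

**THEOREM 2.1** (Kakutani [4]). *A point-to-set mapping of a nonempty compact convex subset of a Euclidean space into itself has a fixed point, provided that its graph is closed and its values are nonempty and convex.*

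**REMARK.** Our standing assumptions are those of [9], with the convexity of $L(x)$, used tacitly there, made explicit.

1. $K\subset\mathbf R^n$ is a closed convex cone, and $C\subset\mathbf R^p$ is nonempty, closed and convex.
2. Each $x\in K$ is assigned a point $m(x)\in K$, a convex cone $L(x)\subset K$ and a set $F(x)\subset C$.
3. $X(x)=m(x)+L(x)$ and $X_r(x)=X(x)\cap B_r$. In particular, $X(x)\subset K$.
4. $\theta:K\times C\to\mathbf R^n$ is continuous.

## 3. The main results

We begin with the test described in the introduction.

**LEMMA 3.1.** *Let $L\subset\mathbf R^n$ be a convex cone and let $a,q\in\mathbf R^n$. If $w$ is a local minimiser of $\langle q,\cdot\rangle$ on $a+L$, then $q\in L^*$ and $\langle q,w-a\rangle=0$.*

**PROOF.** Put $s=w-a\in L$ and let $z\in L$. For $0<t<1$, both $w+tz=a+(s+tz)$ and $w-ts=a+(1-t)s$ lie in $a+L$. Taking $t$ small gives

$$\langle q,z\rangle\ \ge\ 0\ \ge\ \langle q,s\rangle .$$

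Thus $q\in L^*$, and the choice $z=s$ gives $\langle q,s\rangle=0$. ∎

We state the characterisation for a fixed $y$. Quantifying over $y\in F(x)$ gives [9, Theorem 3.2], with the radius $r$ understood to be positive.

**THEOREM 3.2.** *For $x\in K$ and $y\in F(x)$, each of the following conditions implies the others:*

(i) *$(x,y)$ solves (2);*

(ii) *for some $r>0$, the set $S=X_r(x)$ satisfies (3) and $x\in\operatorname{int}_{X(x)}(S)$;*

(iii) *for some nonempty compact convex $B\subset K$, the set $S=X(x)\cap B$ satisfies (3) and $x\in\operatorname{int}_{X(x)}(S)$;*

(iv) *the set $S=X(x)$ satisfies (3) and contains $x$.*

**PROOF.** Put $q=\theta(x,y)$. Under (i), every $u\in X(x)$ satisfies $\langle q,u-x\rangle=\langle q,u-m(x)\rangle\ge0$, which gives (iv). Any $r>\|x\|$ takes (iv) to (ii), and $B=K\cap B_r$ takes (ii) to (iii). Under (iii), $x$ is a local minimiser of $\langle q,\cdot\rangle$ on $m(x)+L(x)$, so Lemma 3.1 gives (i). ∎

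This completes the proof of the main theorem. For existence we use Lemma 3.1 again, now allowing $w\ne x$.

**THEOREM 3.3.** *Let $B\subset K$ be nonempty, compact and convex, and put $Y(x)=X(x)\cap B$. Assume that*

(i) *on $B$, the mapping $F$ is upper continuous and uniformly compact, with nonempty convex values;*

(ii) *on $B$, the mapping $Y$ is continuous, with nonempty values;*

(iii) *whenever $x\in Y(x)$ and $y\in F(x)$, the vector $q=\theta(x,y)$ has at least one of these properties:*

- (a) *$\langle q,w-x\rangle\le0$ for some $w\in\operatorname{int}_{X(x)}(Y(x))$;*
- (b) *for each $z\in X(x)\setminus B$ there is $u\in Y(x)$ with $\langle q,u-z\rangle\le0$.*

*Then (2) has a solution with $x\in B$.*

**PROOF.** By (i) and the compactness of $B$, the set $F(B)$ is bounded, so its closed convex hull $H\subset C$ is compact. For $(x,y)\in B\times H$, let $V(x,y)$ be the set of minimisers of $\langle\theta(x,y),\cdot\rangle$ on the nonempty compact convex set $Y(x)$. It is nonempty and convex.

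The graph of $V$ is closed. Indeed, let $(x_k,y_k,u_k)\to(x,y,u)$ with $u_k\in V(x_k,y_k)$. By (ii), $u\in Y(x)$, and each $v\in Y(x)$ is a limit of points $v_k\in Y(x_k)$. Passing to the limit in $\langle\theta(x_k,y_k),v_k-u_k\rangle\ge0$ shows that $u\in V(x,y)$.

Theorem 2.1, applied to $(x,y)\mapsto V(x,y)\times F(x)$ on $B\times H$, gives a pair with $y\in F(x)$ such that $x$ minimises $\langle q,\cdot\rangle$ on $Y(x)$, where $q=\theta(x,y)$. Under (a), the point $w$ is also a minimiser on $Y(x)$, which is a neighbourhood of $w$ in $X(x)$. Under (b), the point $w=x$ is a minimiser on all of $X(x)$. In either case Lemma 3.1 gives $q\in L(x)^*$ and

$$\langle q,x-m(x)\rangle=\langle q,w-m(x)\rangle=0. \qquad ∎$$

A convenient way to obtain (a) is to have a point $x_0\in\bigcap_{x\in K}X(x)$ and a number $R$ such that

$$\langle\theta(x,y),x_0-x\rangle\le0\quad\text{whenever } x\in X(x),\ \|x\|\ge R,\ y\in F(x). \tag{4}$$

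The three parts of the next corollary give Theorems 3.3, 3.4 and 3.6 of [9], with the corrections listed at the end of this section.

**COROLLARY 3.4.** *Problem (2) is solvable in each of the following cases, where (i) and (ii) refer to Theorem 3.3.*

(A) *For some $r>0$, (i) and (ii) hold with $B=K\cap B_r$. For every $x\in X(x)$ with $\|x\|=r$, there is $u\in X(x)$ with $\|u\|<r$ and $\langle\theta(x,y),u-x\rangle\le0$ for all $y\in F(x)$.*

(B) *For some nonempty compact convex $B\subset K$, (i) and (ii) hold. For every $x\in B$ and $z\in X(x)\setminus B$, there is $u\in X(x)\cap B$ with $\langle\theta(x,y),u-z\rangle\le0$ for all $y\in F(x)$.*

(C) *For all large $r$, (i) and (ii) hold with $B=K\cap B_r$, and (4) holds for some $x_0\in\bigcap_{x\in K}X(x)$ and some $R$.*

**PROOF.** In case (A), property (a) holds with $w=x$ if $\|x\|<r$ and with $w=u$ if $\|x\|=r$. In case (B), property (b) holds. Case (C) is case (A) with $u=x_0$ and a large $r>\max\{R,\|x_0\|\}$. ∎

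For a constant cone, [9, Theorem 3.7] assumes a nonempty interior and refers to [1] for the continuity of the truncations. Centring the ball at $x_0$ makes this continuity explicit and requires no interior point. That no interior point is needed also follows from [2, Lemma 2.3].

**COROLLARY 3.5.** *Let $L(x)\equiv L_0$ be a closed convex cone and let $m$ be continuous. Let $F$ be upper continuous and uniformly compact on $K$, with nonempty convex values. If (4) holds for some $x_0\in\bigcap_{x\in K}X(x)$ and some $R$, then (2) is solvable.*

**PROOF.** Let $D$ be the closed ball with centre $x_0$ and radius $r>|R|+\|x_0\|$, and take $B=K\cap D$. The sets $Y(x)=(m(x)+L_0)\cap D$ contain $x_0$, and $Y$ has a closed graph. The continuous mapping

$$\rho(v)=x_0+\frac{r\,(v-x_0)}{\max\{r,\|v-x_0\|\}}$$

fixes each point of $D$. It sends $X(x)$ into $Y(x)$, because $X(x)$ is convex and contains $x_0$. Hence, if $x_k\to x$ and $v\in Y(x)$, the points $\rho(v+m(x_k)-m(x))\in Y(x_k)$ converge to $v$. So $Y$ is continuous. Property (a) holds with $w=x$ when $x$ is interior to $D$, and with $w=x_0$ otherwise, by (4). Theorem 3.3 applies. ∎

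The application to inequalities of obstacle type [9, Theorem 3.8] takes the following form.

**COROLLARY 3.6.** *Let $P\subset\mathbf R^n$ be a closed convex cone and let $f,m:\mathbf R^n\to\mathbf R^n$ be continuous. Assume that some $x_0$ lies in $m(x)+P$ for all $x$, and that $\langle f(x),x_0-x\rangle\le0$ whenever $x\in m(x)+P$ and $\|x\|$ is sufficiently large. Then some $x\in m(x)+P$ satisfies*

$$\langle f(x),u-x\rangle\ge0\qquad\forall u\in m(x)+P.$$

**PROOF.** Apply Corollary 3.5 with $K=\mathbf R^n$, $L_0=P$, $F(x)=C=\{0\}$ and $\theta(x,y)=f(x)$. Then use (i) ⇒ (iv) of Theorem 3.2. ∎

**REMARK.** We have corrected the printed hypotheses of [9] in four places. Each time, the corrected condition is one that the proof in [9] uses, and the literal statement is false. In the examples below $F(x)=C=\{0\}$.

1. *Convexity of the cones in [9, Theorem 3.2].* Take $K=\mathbf R^2$, $m\equiv-e_1$, $L\equiv\mathbf R_+e_1\cup\mathbf R_+e_2$ and $\theta\equiv-e_2$. The point $x=0$ satisfies condition (ii) of Theorem 3.2 with $r=1/2$. Yet (2) has no solution, since $\theta\notin L^*$.

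2. *The sign in [9, Theorem 3.3 (iii)], printed as $\ge0$.* Take $K=L=\mathbf R_+$, $m\equiv0$ and $\theta\equiv-1$. The printed condition holds with $u=0$, but $\theta\notin L^*$.

3. *Convexity of $B$ in [9, Theorem 3.4].* Take $K=\mathbf R_+$, $L\equiv\{0\}$, $\theta\equiv0$ and $B=\{0,1\}$, with $m(0)=1$ and $m(x)=0$ for $x>0$. On $B$, the mapping $Y(x)=\{m(x)\}$ is continuous and $X(x)\setminus B$ is empty. However, no $x$ belongs to $X(x)$.

4. *The lower limits in [9, Theorems 3.6–3.8].* Take $K=L=\mathbf R^2_+$, $m\equiv0$, $x_0=0$ and $\theta=f\equiv(1,-1)$. Then $\langle\theta,x_0-x\rangle\to-\infty$ along $\mathbf R_+e_1$, but $\theta\notin L^*$. With $\limsup$ in place of $\liminf$, the printed condition implies (4).
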